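# Screening and Oracle Prediction Intervals for Noisy Spatial Data in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial prediction intervals are usually computed from observations near the target. For kriging, this is justified by the screening effect. When the field or the measurement error is non-Gaussian, the best predictor is generally nonlinear and that theory does not apply. We prove a screening theorem for the entire predictive distribution without assuming Gaussianity, stationarity, or mixing. It requires sufficiently diffuse independent noise, and that blocks of $s$ sites share $o(\sqrt{s\log\log s})$ information with the remaining sites. The conclusion holds on average over targets, uniformly in the model and the sample size, and the information threshold is sharp. For separated or randomly sampled sites filling a planar square, the result covers finite-state Markov fields and Matérn fields of any range and smoothness, observed with regular noise. In three or more dimensions, uniform screening is false even for finite-state Markov fields. As an application, we construct out-of-bag intervals that converge to the full-data oracle intervals in the planar mixed model. The mean and the error law are unknown and continuous in the covariates, and the covariance is an unknown scale mixture of Gaussian kernels.

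## 1 Introduction

Random forest prediction intervals are commonly obtained from conditional quantile estimates [14] or from out-of-bag errors [24]. Jun, Nettleton, and Zhu [11] brought the second approach to the spatial mixed model
$$Y_i=m(x_i)+w(s_i)+e_i,\tag{1}$$
where $w$ is a Gaussian field and $e_i$ is measurement error. They combine the generalized least squares forest of Saha *et al.* [17], a nearest neighbor approximation [7, 22], and a kernel estimate of the error distribution. Their aim is an interval that is both accurate and short, and their experiments include heavy-tailed and heteroscedastic errors. The natural benchmark for this aim is the oracle, which knows the model and conditions on every observed response.

Existing guarantees stop short of this benchmark in model (1). The theorem in [11] concerns the error distribution given the covariates and the location. Mao *et al.* [13] prove coverage of local conformal intervals under infill sampling. Sen and Saha [18] obtain oracle length when the working covariance is correct and the whitened errors are independent and identically distributed. Whitening generally does not produce independence when $e_i$ is non-Gaussian.

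A basic question lies behind all local methods: do nearby observations contain nearly everything the oracle uses? For linear prediction this is the screening effect, studied by Stein [20, 21] and used in the Gaussian approximation theory of Schäfer *et al.* [19]. For one fixed stationary lattice field, martingale convergence gives a positive answer in any dimension. That argument gives no uniformity and does not cover irregular designs or nonstationary fields. Decay of correlations does not readily help either, because conditioning on noisy data can create long-range dependence [16].

We show that the answer depends on the dimension.

1. Under a noise condition, screening holds uniformly, on average over targets, if blocks of $s$ sites share $o(\sqrt{s\log\log s})$ information with their complements. This threshold and the resulting rate are sharp.
2. In the plane, the perimeter of such a block has order $\sqrt s$. On regular enough designs this gives screening for noisy finite-state Markov fields of any interaction strength, and for model (1) with a broad class of covariances and error laws. In dimension three, screening can fail for noisy Markov fields.
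3. For model (1) in the plane, under regularity and continuity conditions, an out-of-bag ensemble attains the oracle's conditional coverage and interval endpoints. The mean, the covariance, and the error law are all unknown.

The idea of comparing a boundary effect with the square root of a volume is due to Imry and Ma [10]. It was made rigorous for disordered spin systems by Aizenman and Wehr [1]. Quantitative multiscale versions were given by Chatterjee [5] and Dario *et al.* [6], and our proof is indebted to them. Those works treat Gibbs measures perturbed by an independent random field, and the general estimates of [6] control signed spatial averages. They bear on posterior means when a bounded Gibbs field is observed in Gaussian noise. We assume no Gibbs structure, the data are dependent, and we control a distance between predictive laws at each target before averaging. The additional ingredient is Lemma A.2, which shows that a small increase in noise barely changes the prediction rule itself.

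Section 2 states the screening theorem and constructs the intervals. Section 3 gives the negative results, and Section 4 discusses limitations. The full assumptions and all proofs are in the Appendix.

## 2 Methods

### 2.1 Oracle and Local Prediction for Spatial Data

There are $n$ sites. One of them, say $i$, is the target, and the responses $Y_{-i}$ at the others are observed. Let $p_i$ be the law of $Y_i$ given $Y_{-i}$, and let $p_i^S$ be its law given $Y_{S\setminus\{i\}}$. Write $N_r(i)$ for the set of sites within distance $r$ of $s_i$. These laws, and all mutual informations $I(\cdot\,;\cdot)$, are conditional on the sites and covariates.

The oracle interval $[l_i,u_i]$ joins the $\alpha/2$ and $1-\alpha/2$ quantiles of $p_i$. It minimizes the expected interval score [9] among all intervals based on $Y_{-i}$.

We use total variation distance, Kullback–Leibler divergence, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\mathrm{TV}^2\le H^2\le\min(2,\mathrm{KL})$. An interval with probability $1-\alpha$ under $p_i^S$ has coverage within $\mathrm{TV}(p_i,p_i^S)$ of $1-\alpha$, conditionally on all the data. Errors are averaged over $i$. When the sites and covariates are i.i.d., this average is the error at a new site.

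### 2.2 Screening in the Plane

Consider nested partitions $\Pi_1,\dots,\Pi_k$ of the sites, and let $B_j(i)$ be the cell of $\Pi_j$ containing $i$. We measure dependence by
$$\kappa=\frac1k\sum_{j=1}^k\kappa_j,\qquad \kappa_j=\frac{2^j}{n}\sum_{B\in\Pi_j}I(Y_B;Y_{B^c}).$$

The theorem has two conditions, both involving a constant $K\ge1$. Given some latent variable, the responses are independent, and a fixed reference law has $\chi^2$-divergence at most $K$ from each conditional law (Assumption 1). Cells of $\Pi_j$ have at most $K4^j$ sites, and the average of $I(Y_i;Y_{-i})$ is at most $K$ (Assumption 2).

**Theorem 2.1** *Under Assumptions 1 and 2, for every $k\ge2$ and all sets $S_i\supseteq B_k(i)$,*
$$\frac1n\sum_{i=1}^n\mathbb E\,H^2(p_i,p_i^{S_i})\le C\left(\frac{\kappa}{\sqrt{\log k}}+k^{-1/8}\right),\tag{2}$$
*where $C$ depends only on $K$.*

Suppose the cells of $\Pi_j$ have size of order $4^j$. If $I(Y_B;Y_{B^c})=o(\sqrt{|B|\log\log|B|})$, then $\kappa=o(\sqrt{\log k})$ and the bound tends to zero.

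The reason is as follows. Replace a fraction $A/\sqrt{|B|}$ of the responses in $B$ by noise. For fixed $A$, this change is comparable to the fluctuations of the noise already present. If distant data helped at a typical site, the replacement would destroy an amount of information of order $A\sqrt{|B|}$. For large $A$, the block does not have that much to lose.

We now take planar sites that fill a square and are separated or randomly sampled (Assumption 3). The first model is a finite-state, finite-range Markov field observed with noise (Assumption 4). The second is model (1) with regular errors, such as Gaussian, Laplace, or Student errors of bounded variance (Assumption 5). Its covariance is either a scale mixture of Gaussian kernels or a possibly nonstationary covariance with polynomial decay.

**Corollary 2.2** *Let Assumption 3 hold and let $r\ge8$.*

*(a) Under Assumption 4, $n^{-1}\sum_i\mathbb E\,H^2(p_i,p_i^{N_r(i)})\le C(\log\log r)^{-1/2}$.*

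*(b) Under Assumption 5, $n^{-1}\sum_i\mathbb E\,\mathrm{TV}(p_i,p_i^{N_r(i)})\le\delta(r)$, where $\delta(r)\to0$ as $r\to\infty$.*

*The constant $C$ and the function $\delta$ depend only on $K$.*

Part (a) includes critical and low-temperature fields. In part (b), a Matérn range may vary arbitrarily with $n$. Fixed-domain, increasing-domain, and domain-expanding infill sampling are therefore covered together.

### 2.3 Out-of-Bag Prediction Intervals for Spatial Data

A *working model* consists of a tree partition of the covariate space, a distribution in each leaf, and a covariance function. Under this model, $Y$ is a centered Gaussian field with that covariance plus independent terms. The $i$th term follows the distribution in the leaf of $x_i$, smoothed by the kernel $\mathbb K_h(y)=e^{-|y|/h}/(2h)$.

**Algorithm 1: Likelihood-weighted out-of-bag prediction interval**

**Input:** a finite family $\mathcal M$ of working models, a bandwidth $h$, an integer $1\le b\le n$, the target $i$, and the data $Y_{-i}$.

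**Procedure:**

1. Let $Q$ be the average of the joint laws in $\mathcal M$.
2. Draw a size uniformly from $\{n-b,\dots,n-1\}$. Draw a uniform subset $S$ of that size from the sites other than $i$.
3. Form the law $q_i^S$ of $Y_i$ given $Y_S$ under $Q$. This weights each working model by its likelihood on the bag $S$.
4. Average over all bags to obtain $\hat p_i=\mathbb E_S\,q_i^S$.

**Output:** the interval $[\hat l_i,\hat u_i]$ between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\hat p_i$.

In the next theorem, the covariance is any bounded scale mixture of Gaussian kernels (Assumption 5(a)). The law of $m(x)+e$ has a modulus of continuity $\omega$ in $x\in[0,1]^p$ (Assumption 6).

**Theorem 2.3** *There are choices of $\mathcal M$, $h$, and $b$, depending only on $(n,K,p,\omega)$, such that*
$$\frac1n\sum_{i=1}^n\mathbb E\,\mathrm{TV}(\hat p_i,p_i)\longrightarrow0$$
*uniformly over all designs and models satisfying Assumptions 3, 5(a), and 6. For a uniformly chosen target $i$ and each $\alpha\in(0,1)$,*
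$$\mathbb P\big(Y_i\in[\hat l_i,\hat u_i]\mid Y_{-i}\big)\xrightarrow{p}1-\alpha,\qquad |\hat l_i-l_i|+|\hat u_i-u_i|\xrightarrow{p}0,$$
*with the same uniformity.*

The length and the interval score therefore differ from those of the oracle by $o_p(1)$. The components of model (1) need not be separately estimable.

## 3 Sharpness Results

The next theorem shows that neither the information threshold nor the restriction on dimension can be removed.

**Theorem 3.1** *There are absolute constants $K_0$, $k_0$, $C$, and $c>0$ with the following properties.*

*(a) For every $k\ge k_0$, there is a field satisfying Assumptions 1 and 2 with $K=2$ such that every cell has*
$$I(Y_B;Y_{B^c})\le C\sqrt{|B|\log\log|B|},$$
*while the left side of (2), with $S_i=B_k(i)$, is at least $1/4$.*

*(b) For every $k\ge k_0$ and $1\le\kappa_*\le\sqrt{\log k}$, there is a field satisfying Assumptions 1 and 2 with $K=2$ and $\kappa\le\kappa_*$ for which this left side is at least $c\kappa_*/\sqrt{\log k}$.*

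*(c) For every $d\ge3$ and every $r$, there is a nearest neighbor Markov field on a box in $\mathbb Z^d$, with at most $K_0$ states per site, for which the following holds. For a binary coordinate $U_i$ of the state, and $Y_i=U_i+e_i$ with independent $e_i\sim\mathrm{Unif}[0,2]$,*
$$\frac1n\sum_i\mathbb E\,H^2(p_i,p_i^{N_r(i)})\ge\frac14 .$$

In part (c), with probability at least $0.97$ at a random target, the oracle's 90% interval has length $1.8$. The 90% interval from the exact local conditional law then has length $2.6$. The field is an error-correcting code, with hard constraints that vary in space.

## 4 Conclusion

For the planar models considered here, measurement error and a bound on boundary information make optimal prediction local. This supports nearest neighbor prediction beyond the Gaussian case, and it allows the oracle interval to be learned in the mixed model. In three dimensions, the Markov property and measurement error do not suffice.

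Several limitations remain. The guarantees are averages over targets. This is unavoidable in Theorem 2.1, since two distant sites can share a latent bit at negligible cost in $\kappa$. The slow rate is sharp under the information condition, but it may be improvable for planar Markov or Matérn fields. Algorithm 1 shows that the oracle is attainable, but it is not computationally efficient, and Theorem 2.3 makes no claim about the algorithm of [11]. Arbitrarily clustered designs, and model (1) in three dimensions, remain open.

## A Appendix

### A.1 Theoretical Results

We list the assumptions, prove the results of Section 2, and then prove four supporting lemmas. All variables take values in standard Borel spaces. Unless indicated otherwise, $C$ depends only on $K$.

**Assumption 1** NOISE *Given a latent variable $\Xi$, the $Y_i$ are independent with laws $P_i^\Xi$. There are fixed probability laws $\nu_i$ with $\chi^2(\nu_i\|P_i^\Xi)\le K$ almost surely.*

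It suffices that $P_i^\Xi\ge\nu_i/K$. This holds for a bounded signal plus noise with a positive continuous density. It also holds without measurement error if responses are independently missing with probability at least $1/K$. In that case $\nu_i$ is the point mass at "missing".

**Assumption 2** CELLS *Each partition $\Pi_j$ refines $\Pi_{j+1}$, and its cells have at most $K4^j$ sites. Also, $n^{-1}\sum_iI(Y_i;Y_{-i})\le K$.*

**Assumption 3** SAMPLING SITES *The sites lie in $[0,K\sqrt n]^2$. They are either fixed with pairwise distances at least $1$, or i.i.d. with density at most $K/n$.*

This fixes the unit of length. For random sites, the following assumptions hold conditionally on the sites and covariates.

**Assumption 4** HIDDEN MARKOV FIELD *Assumption 1 holds with $\Xi=(\Xi_i)_{i\le n}$, where $\Xi_i$ takes at most $K$ values and $P_i^\Xi$ depends only on $\Xi_i$. For every square, the states inside and outside are conditionally independent given the states within distance $K$ of its boundary.*

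**Assumption 5** MIXED MODEL *In (1), the $e_i$ are independent of each other and of $w$. The density $f_i$ of $m(x_i)+e_i$ is positive and satisfies*
$$\int y^2f_i(y)\,dy\le K,\qquad \int\frac{f_i(y+u)^2}{f_i(y)}\,dy\le e^{Ku^2}\quad(u\in\mathbb R).\tag{3}$$
*The field $w$ is centered Gaussian, and one of the following holds.*

*(a) $\mathrm{Cov}(w(s),w(s'))=\int e^{-|s-s'|^2/a^2}\mu(da)$ for a measure $\mu$ on $(0,\infty)$ of mass at most $K$.*

*(b) $|\mathrm{Cov}(w(s),w(s'))|\le K(1+|s-s'|)^{-4}$.*

Case (a) contains the Matérn, powered exponential, and Cauchy families. The second condition in (3) holds, for a suitable $K$, for Gaussian densities and for densities with Lipschitz logarithm. It is preserved by mixtures. By Jensen's inequality it implies
$$\mathrm{KL}\big(f_i(\cdot-u)\,\|\,f_i(\cdot-u')\big)\le K(u-u')^2.\tag{4}$$

**Assumption 6** CONTINUITY IN THE COVARIATES *We have $x_i\in[0,1]^p$ and $d_W(f_i,f_l)\le\omega(|x_i-x_l|)$. Here $d_W$ is the Wasserstein-1 distance, and $\omega$ is nondecreasing with $\omega(0+)=0$.*

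This allows the mean, scale, and shape of the errors to vary with $x$.

**[Proof of Theorem 2.1]** We prove a slightly more general statement, which is needed for Corollary 2.2. In place of the laws $\nu_i$, suppose there are Markov kernels $T_i$ with
$$T_i^2=T_i,\qquad \chi^2(P_i^\Xi T_i\,\|\,P_i^\Xi)\le K\quad\text{a.s.}$$
Drop the bound on cell sizes, and let $G$ be the set of sites $i$ with $|B_j(i)|\le K4^j$ for all $k/2\le j\le k$.

Draw $Y_i'\sim T_i(Y_i,\cdot)$, and let $R_i^S$ be the law of $Y_i$ given $(Y_i',Y_{S\setminus\{i\}})$. Write $R_i$ when $S$ contains all sites, and $R_i^j$ when $S=B_j(i)$. We claim that
$$\frac1n\sum_{i\in G}\mathbb E\,H^2(R_i,R_i^{S_i})\le C\left(\frac\kappa{\sqrt{\log k}}+k^{-1/8}\right).\tag{5}$$
If $T_i(y,\cdot)=\nu_i$, then $Y_i'$ is independent of $Y$, and (5) is (2). We may assume $\kappa<\infty$.

**Perturbing One Cell** Put
$$a_i=\frac{d(P_i^\Xi T_i)}{dP_i^\Xi}(Y_i)-1,\qquad \Lambda_{B,t}=\prod_{i\in B}(1+ta_i),\quad 0\le t<1.$$
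Given $\Xi$, the $a_i$ are independent and centered, with $a_i\ge-1$ and variance at most $K$. Reweighting by $\Lambda_{B,t}$ has the same effect as passing each response in $B$ through its kernel independently with probability $t$. A subscript $t$ denotes expectations and conditional laws under this reweighting.

Set $A=\sqrt{\log k}/(2K)$ and $M=e^{K^2A^2}=k^{1/4}$. Let $k/2\le j\le k$, so that $A2^{-j}<1$, and let $B\in\Pi_j$ have at most $K4^j$ sites. Lemma A.1 gives $t=t_B\le A2^{-j}$ with
$$\sum_{i\in B}\mathbb E_tH^2(R_{i,t},R_{i,t}^B)\le \frac{2^j}{A}\,I(Y_B;Y_{B^c}).$$
By Lemma A.2, both $\sum_{i\in B}\mathbb E_tH^2(R_{i,t},R_i)$ and $\sum_{i\in B}\mathbb E_tH^2(R^B_{i,t},R^B_i)$ are at most $2K|B|A2^{-j}\sqrt M$.

For $i\in G$, write $\Lambda_{j,i}=\Lambda_{B,t_B}$ with $B=B_j(i)$. The triangle inequality for $H$, followed by summation over cells, gives
$$\frac1n\sum_{i\in G}\mathbb E\big[\Lambda_{j,i}H^2(R_i,R_i^j)\big]\le\frac{3\kappa_j}A+12KA\sqrt M\,2^{-j}.\tag{6}$$

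**Choosing a Run of Scales** The quantity
$$\iota_j=\frac1n\sum_iI\big(Y_i;Y_{B_j(i)\setminus\{i\}}\mid Y_i'\big)$$
is nondecreasing in $j$. It is at most $K$, because $I(Y_i;Y_{-i}\mid Y_i')\le I(Y_i,Y_i';Y_{-i})=I(Y_i;Y_{-i})$.

Let $L=\lfloor\sqrt{k/2}\rfloor$, so that $L^2\ge k/8$. The levels between $k/2$ and $k$ contain $L$ disjoint runs of $L$ consecutive levels. By Markov's inequality, some run $\mathcal J$, with last level $j_*$, satisfies both
$$\frac1L\sum_{j\in\mathcal J}\kappa_j\le24\kappa,\qquad \iota_{j_*}-\iota_j\le\frac{3K}L\quad(j\in\mathcal J).$$
The chain rule identifies $\iota_{j_*}-\iota_j$ with $n^{-1}\sum_i\mathbb E\,\mathrm{KL}(R_i^{j_*}\|R_i^j)$. Since $\mathbb E\Lambda_{j,i}^2\le M$ and $H^4\le2\,\mathrm{KL}$, the Cauchy–Schwarz inequality yields
$$\frac1n\sum_{i\in G}\mathbb E\big[\Lambda_{j,i}H^2(R_i^j,R_i^{j_*})\big]\le\sqrt{6KM/L}\qquad(j\in\mathcal J).\tag{7}$$

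**Removing the Weights** Fix $i\in G$ and levels $j\le j'$ in $\mathcal J$. The cells are nested, so conditional independence gives
$$\mathrm{Cov}(\Lambda_{j,i},\Lambda_{j',i})\le\big(1+KA^22^{-j-j'}\big)^{K4^j}-1\le e^{K^2A^22^{j-j'}}-1\le M2^{j-j'}.$$
The last step uses convexity of the exponential. Hence $\bar\Lambda_i=L^{-1}\sum_{j\in\mathcal J}\Lambda_{j,i}$ has mean one and variance at most $3M/L$.

Let $g_i=H^2(R_i,R_i^{j_*})\le2$. Then $\mathbb Eg_i\le\mathbb E[\bar\Lambda_ig_i]+2\sqrt{3M/L}$. Also, $g_i\le2H^2(R_i,R_i^j)+2H^2(R_i^j,R_i^{j_*})$ for every $j$. Averaging (6) and (7) over $\mathcal J$ therefore gives
$$\frac1n\sum_{i\in G}\mathbb Eg_i\le\frac{144\kappa}A+C\sqrt M\big(A2^{-k/2}+L^{-1/2}\big)\le C\left(\frac\kappa{\sqrt{\log k}}+k^{-1/8}\right).$$

Finally, $R_i^{S_i}$ is the conditional expectation of $R_i$ given $(Y_i',Y_{S_i\setminus\{i\}})$, and $R_i^{j_*}$ is a function of these variables. Convexity gives $\mathbb EH^2(R_i^{S_i},R_i^{j_*})\le\mathbb Eg_i$. Thus $\mathbb EH^2(R_i,R_i^{S_i})\le4\,\mathbb Eg_i$, which proves (5). ∎

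**[Proof of Corollary 2.2]** Let $\Pi_j$ be induced by the dyadic squares of side $2^j$, and take $k=\lfloor\log_2(r/\sqrt2)\rfloor\ge2$. Then $B_k(i)\subseteq N_r(i)$.

If $2^j\le K\sqrt n$, at most $Cn4^{-j}$ squares meet the domain. Otherwise there is one cell and $\kappa_j=0$. Lemma A.3 therefore gives $\mathbb E\kappa\le C$, together with the required bound on $I(Y_i;Y_{-i})$.

For fixed sites, every cell has at most $C4^j$ sites. For random sites, Chebyshev's inequality gives $\mathbb P(|B_j(i)|>(2K+1)4^j)\le4^{-j}$. After enlarging $K$, we thus have $\mathbb P(i\notin G)\le C2^{-k}$. Applying (5) conditionally on the sites proves (a).

For (b), take $\Xi=w$ and fix $\rho>0$. Let $T_i$ replace a value in $[-\rho,\rho]$ by a uniform draw from that interval, and leave other values unchanged. Then $T_i^2=T_i$. Let $f$ be any translate of $f_i$. For $|y|\le\rho$, the density $(fT_i)(y)$ is at most twice the average of $f(y+u)$ over $|u|\le2\rho$. Jensen's inequality and (3) give $\chi^2(fT_i\|f)\le4e^{4K\rho^2}$. So (5) applies with a constant $C_\rho$.

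On the event $|Y_i|\le\rho$, the law $R_i^S$ is $p_i^S$ conditioned on $[-\rho,\rho]$. For every $S$, the expected mass of $p_i^S$ outside that interval is $\mathbb P(|Y_i|>\rho)\le2K/\rho^2$. Consequently,
$$\frac1n\sum_i\mathbb E\,\mathrm{TV}(p_i,p_i^{N_r(i)})\le\frac{6K}{\rho^2}+C_\rho(\log\log r)^{-1/4}.$$
Let $\delta(r)$ be the infimum of the right side over $\rho$. ∎

**[Proof of Theorem 2.3]** Let $P$ be the law of $Y$ given the sites and covariates. Lemma A.4 gives $\mathcal M$ and $h$ with $\mathrm{KL}(P\|Q)\le n\gamma_n$, where $\gamma_n\to0$, provided all sites are at least $1/n$ apart. For random sites this fails with probability $O(1/n)$. Take $b=\min(n,\lceil n\sqrt{\gamma_n}\rceil)$.

**Bounding the Estimation Term** We use the standard relation between joint and predictive divergence [23]. The chain rule, applied in a uniformly random order of the sites, writes $\mathrm{KL}(P\|Q)$ as a sum of $n$ nonnegative terms. The average of the last $b$ terms is $n^{-1}\sum_i\mathbb E\,\mathrm{KL}(p_i^S\|q_i^S)$, where $S$ is the bag in Algorithm 1. This average is therefore at most $n\gamma_n/b$.

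**Bounding the Deletion Term** If $S$ contains $N_r(i)\setminus\{i\}$, convexity and the triangle inequality give
$$\mathbb E\,\mathrm{TV}(p_i,p_i^S)\le2\,\mathbb E\,\mathrm{TV}(p_i,p_i^{N_r(i)}).$$
The bag omits one of these neighbors with probability at most $Cr^2b/n$. By Corollary 2.2(b),
$$\frac1n\sum_i\mathbb E\,\mathrm{TV}(\hat p_i,p_i)\le2\delta(r)+\frac{Cr^2b}n+\sqrt{\frac{n\gamma_n}b}+\frac Cn .$$
Let $n\to\infty$ and then $r\to\infty$. This proves convergence in total variation, and hence the coverage statement.

**Convergence of the Endpoints** Fix $\epsilon,\eta\in(0,1)$. With probability at least $1-\epsilon$, we have $\mathbb E[Y_i^2+w(s_i)^2\mid Y_{-i}]\le3K/\epsilon$. On this event there is $\rho=\rho(K,\epsilon,\alpha)$ such that $|l_i|,|u_i|\le\rho$ and $\mathbb P(|w(s_i)|\le\rho\mid Y_{-i})\ge1/2$.

By the moment bound in (3), some interval $D$ of length $\eta$ within a fixed bounded set has $f_i$-mass at least $\eta/C$. Cauchy–Schwarz and (3) give $\int_{D+u}f_i\ge e^{-Ku^2}(\int_Df_i)^2$. Hence $p_i$ gives mass at least $c=c(K,\rho,\eta)>0$ to each interval of length $\eta$ adjacent to $l_i$ or $u_i$. On the same event, $\mathrm{TV}(\hat p_i,p_i)<c$ forces both endpoint errors to be at most $\eta$. ∎

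The first two lemmas use the notation in the proof of Theorem 2.1. For laws $P',Q'$ of $Y$ with finite divergence, let $T_i$ act on coordinate $i$ and put
$$D_i(P',Q')=\mathrm{KL}(P'\|Q')-\mathrm{KL}(P'T_i\|Q'T_i).$$
By the chain rule, this is the $P'$-expected divergence between the two conditional laws of $Y_i$ given $(Y_i',Y_{-i})$. We write $P_t$ for the law of $Y$ after reweighting by $\Lambda_{B,t}$. The following differentiation is a form of the area theorem of coding theory [2].

**Lemma A.1** *If $I(Y_B;Y_{B^c})<\infty$ and $0<\tau<1$, there is $t\in[0,\tau]$ with*
$$\sum_{i\in B}\mathbb E_t\,\mathrm{KL}(R_{i,t}\|R_{i,t}^B)\le I(Y_B;Y_{B^c})/\tau .$$

**[Proof of Lemma A.1]** Let $Q_t$ be the product of the marginals of $P_t$ on $B$ and $B^c$, and let $I_t=\mathrm{KL}(P_t\|Q_t)$. The sum in the lemma is $\sum_{i\in B}D_i(P_t,Q_t)$.

Since $T_i^2=T_i$, the pair $(P_{t+s},Q_{t+s})$ arises from $(P_t,Q_t)$ by applying each $T_i$, $i\in B$, independently with probability $u=s/(1-t)$. Condition on the set of kernels applied, and use joint convexity and data processing. This gives
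$$I_{t+s}\le I_t-u(1-u)^{|B|-1}\sum_{i\in B}D_i(P_t,Q_t).$$
Thus $I_t$ is nonincreasing, and $-I_t'\ge\sum_{i\in B}D_i(P_t,Q_t)$ for almost every $t$. The result follows from $\int_0^\tau(-I_t')\,dt\le I_0$. ∎

**Lemma A.2** *For $0\le t<1$,*
$$\sum_{i\in B}\mathbb E_t\,\mathrm{KL}(R_{i,t}\|R_i)\le2K|B|\,t\,e^{K|B|t^2/2}.$$
*The same bound holds with $(R_{i,t}^B,R_i^B)$ in place of $(R_{i,t},R_i)$.*

**[Proof of Lemma A.2]** Let $\lambda=dP_t/dP_0=\mathbb E[\Lambda_{B,t}\mid Y]$. The variational inequality $\mathrm{KL}(P'\|Q')\ge\mathbb E_{P'}\phi-\mathbb E_{Q'}e^\phi+1$, with $\phi=\log\lambda$, gives
$$D_i(P_t,P_0)\le\mathbb E_{P_t}\log\lambda-\mathbb E_{P_tT_i}\log\lambda+\mathbb E_{P_0T_i}\lambda-1.$$

On the space of $(\Xi,Y)$, applying $T_i$ multiplies the original law by $1+a_i$. It multiplies the reweighted law by $1+\tilde a_i$, where $\tilde a_i=(1-t)a_i/(1+ta_i)$. Summing over $i$, we obtain
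$$\sum_{i\in B}D_i(P_t,P_0)\le-\mathbb E_t\Big[\log\lambda\sum_{i\in B}\tilde a_i\Big]+\mathbb E\Big[(\lambda-1)\sum_{i\in B}a_i\Big].$$

Under the reweighted law, the $\tilde a_i$ are independent and centered given $\Xi$. Their conditional variances are at most $K$, since $1+ta_i\ge1-t$. The inequality $x\log^2x\le(x-1)^2$ gives
$$\mathbb E_t\log^2\lambda\le\mathbb E(\lambda-1)^2\le\mathrm{Var}\,\Lambda_{B,t}\le K|B|t^2e^{K|B|t^2}.$$
Cauchy–Schwarz now shows that all the expectations above are finite, and it gives the stated bound. For the last assertion, apply the same argument to $Y_B$ alone. ∎

**Lemma A.3** *Let Assumption 3 and either Assumption 4 or Assumption 5 hold. Then $I(Y_i;Y_{-i})\le C$. If $B$ is the set of sites in a dyadic square $D$ of side $\ell\ge1$, then $\mathbb E\,I(Y_B;Y_{B^c})\le C\ell$, where the expectation is over the sites.*

**[Proof of Lemma A.3]** Under Assumption 4, the two informations are bounded by the entropy of $\Xi_i$ and by that of the states near $\partial D$, respectively. This proves both claims.

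Under Assumption 5, (4) gives $I(Y_i;Y_{-i})\le I(Y_i;w(s_i))\le K^2$. For blocks, we use the fact that mutual information is at most the divergence from any product law.

In case (b), let $\Gamma$ be the covariance matrix of $w$ at the sites. Obtain $\Gamma'$ by setting the entries between $B$ and $B^c$ to zero. The Powers–Størmer inequality [15] states that positive semidefinite matrices satisfy
$$\|\Gamma^{1/2}-\Gamma'^{1/2}\|_F^2\le\|\Gamma-\Gamma'\|_{\rm tr}.\tag{8}$$
Couple the two fields through the same standard Gaussian vector and apply (4). This gives
$$I(Y_B;Y_{B^c})\le2K\sum_{i\in B,\,l\notin B}|\Gamma_{il}|.$$
A site at distance $u$ from $\partial D$ contributes at most $C(1+u)^{-2}$ in expectation, so the total is at most $C\ell$.

**Reducing Case (a) to a Determinant** Write
$$w(s)=\iint\frac2{a\sqrt\pi}\,e^{-2|s-u|^2/a^2}\,\mathcal W(du,da),$$
where $\mathcal W$ is Gaussian white noise with intensity $du\,\mu(da)$. Let $w^{\rm in}$ be the contribution of $\{u\in D,\ a\le\ell\}$, and let $w^{\rm out}=w-w^{\rm in}$.

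Define $v_i=w^{\rm out}(s_i)$ for $i\in B$ and $v_i=w^{\rm in}(s_i)$ otherwise. Let $Z$ be $v$ plus an independent standard Gaussian vector. Put $\Sigma=\mathrm{Cov}(v)$ and $\Phi(v)=\log\det(\mathrm{Id}+\Sigma)$.

The pairs $(w^{\rm in},Z_{B^c})$ and $(w^{\rm out},Z_B)$ are independent. Hence the blocks of $Y-v+\mathbb E[v\mid Z]$ on $B$ and $B^c$ are independent given $Z$. Comparing this vector with $Y$ through (4), we obtain
$$\begin{aligned}I(Y_B;Y_{B^c})&\le I(v;Z)+I(Y_B;Y_{B^c}\mid Z)\\&\le\tfrac12\Phi(v)+K\,\mathrm{tr}\{\Sigma(\mathrm{Id}+\Sigma)^{-1}\}\le(K+\tfrac12)\Phi(v).\end{aligned}$$

**Bounding the Determinant** The functional $\Phi$ is subadditive over independent summands and over partitions of the coordinates. It is also at most the total variance.

We need one further bound. Consider $N\ge1$ sites in a square of side $\beta$. Suppose a Gaussian field there has variance at most $C$, and its second derivatives have variance at most $C\beta^{-4}$. Divide the square into $\theta\asymp N^{1/3}$ equal squares and take an affine Taylor approximation on each. The approximation lies in a space of dimension at most $3\theta$ and has total mean squared error at most $CN\theta^{-2}$. Therefore
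$$\Phi\le3\theta\log(1+CN)+CN\theta^{-2}\le CN^{2/5}.\tag{9}$$

Split $v$ into independent parts according to the scale $a$.

- The part with $a\le1$ has variance at most $Ke^{-4u^2}$ at distance $u$ from $\partial D$. Its expected total variance is at most $C\ell$.
- The part with $a>\ell$ is supported on $B$. By (9), it contributes at most $C\ell^{4/5}$ in expectation.
- For dyadic $2\le\beta\le\ell$, consider the part with $\beta/2<a\le\beta$, and tile the plane by dyadic squares of side $\beta$. Each tile lies inside or outside $D$, so (9) applies. A tile with $N$ sites at distance at least $l\beta$ from $\partial D$ contributes at most
$$C\min\big(N^{2/5},Ne^{-4l^2}\big)\le CN^{0.46}e^{-0.4l^2}.$$
We have $\mathbb EN\le C\beta^2$, and at most $C(1+l)\ell/\beta$ tiles have distance in $[l\beta,(l+1)\beta)$. By Jensen's inequality, this part contributes at most $C\ell\beta^{-0.08}$ in expectation.

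Summing over dyadic $\beta$ completes the proof. ∎

**Lemma A.4** *Under the conditions of Theorem 2.3, there are $\mathcal M$, $h$, and positive numbers $\gamma_n\to0$, depending only on $(n,K,p,\omega)$, such that $\mathrm{KL}(P\|Q)\le n\gamma_n$ whenever the sites are at least $1/n$ apart.*

**[Proof of Lemma A.4]** Fix $h>0$. We first show that there is $\eta=\eta(h,K)\in(0,1)$ such that
$$d_W(f_i,g)\le\eta\quad\Longrightarrow\quad\mathrm{KL}(f_i\,\|\,g*\mathbb K_h)\le2Kh^2+h.\tag{10}$$
By (4) and convexity, $\mathrm{KL}(f_i\|f_i*\mathbb K_h)\le2Kh^2$. By Jensen's inequality, both $f_i*\mathbb K_h(y)$ and $g*\mathbb K_h(y)$ lie between $(2h)^{-1}e^{-(|y|+\sqrt K+1)/h}$ and $(2h)^{-1}$. They differ by at most $\eta/(2h^2)$. Their log ratio is thus bounded in absolute value by $(|y|+\sqrt K+1)/h$, and it tends to zero uniformly on compact sets as $\eta\to0$. The moment bound in (3) now gives (10).

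Take a regular tree partition whose leaves are small enough that $\omega\le\eta/2$ at their diameter. Choose the leaf distributions from a finite $\eta/2$-net, in $d_W$, of the laws with second moment at most $K$. The number of resulting trees does not depend on $n$. One of them satisfies the hypothesis of (10) at every site.

A covariance in Assumption 5(a) is a $K$-Lipschitz function of log distance. The log distances between sites lie in an interval of length $O(\log n)$. There is therefore a family of such covariances, with log cardinality $O(n^{3/4}\log n)$, that approximates every member to within $n^{-3/4}$ at these distances and at zero. The corresponding covariance matrices differ by at most $n^{3/4}$ in trace norm. By (8), the true field $w$ and the approximating field $\tilde w$ can be coupled so that $\sum_i\mathbb E|w(s_i)-\tilde w(s_i)|\le n^{7/8}$.

Let $\mathcal M$ contain all combinations of these trees and covariances. Since $\log(g*\mathbb K_h)$ is $h^{-1}$-Lipschitz, convexity under this coupling gives
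$$\mathrm{KL}(P\|Q)\le\log|\mathcal M|+n(2Kh^2+h)+n^{7/8}/h.$$
For fixed $h$, we have $\log|\mathcal M|=o(n)$. Letting $h=h_n$ tend to zero sufficiently slowly proves the lemma. ∎

### A.2 Construction of the Counterexamples

**[Proof of Theorem 3.1]** We build a code that nearly determines its missing bits at every scale, but determines them only at the top. The construction is an analogue of the hierarchical random field Ising model [3] and uses universal hashing [4].

**The Code** Arrange $n=4^{k+1}$ sites in a complete tree with four children per node. A cell at level $j$ has $4^j$ sites. Fix a large absolute constant $j_0$, take $k\ge k_0=j_0$, and put
$$J_j=\Big\lceil2^{j+j_0}\sqrt{\log j/\log j_0}\,\Big\rceil,\qquad j\ge j_0.$$
Then $J_{j_0}=4^{j_0}$ and $1.9\le J_j/J_{j-1}\le2.1$.

For $z\in\mathbb F_2^n$, define messages and checks recursively. At level $j_0$, the message of a cell $B$ is $M_B(z)=z_B$. At level $j>j_0$, concatenate the four children's messages, regard the result as an element of the field with $2^{4J_{j-1}}$ elements, and multiply it by a nonzero element $\xi_j$. The first $c_j$ bits of the product form the check of $B$. The next $J_j$ bits form its message. The root has a check and no message. We choose $c_j$ and $\xi_j$ below.

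Let $U$ be uniform on the codewords, which are the vectors whose checks all vanish. Let $Y_i=U_i+e_i$ with independent $e_i\sim\mathrm{Unif}[0,2]$. Assumptions 1 and 2 hold with $K=2$ and $\nu_i=\mathrm{Unif}[1,2]$.

Given $M_B(U)$, the vectors $U_B$ and $U_{B^c}$ are independent. Therefore $I(Y_B;Y_{B^c})\le J_j\log2$ at levels $j_0\le j\le k$. At lower levels it is at most $|B|\log2$. This proves the information bound in (a).

Call site $i$ *erased* if $Y_i\in[1,2]$. Any other observation reveals $U_i$. The erased set $\mathcal E$ is a uniformly random set, independent of $U$. Given $Y_S$, the vector $U$ is uniform on the codewords that agree with the revealed bits in $S$.

**Choosing the Checks** Let $Z_B$ be the space of vectors supported on $\mathcal E\cap B$ that satisfy the checks of $B$ and of its descendants. Let $V_B=M_B(Z_B)$, and let $W_B$ be the direct sum of the spaces $V_{B'}$ over the four children $B'$. Write $\bar d_j=\mathbb E\dim V_B$ at level $j$.

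Call a site $i$ *active in $B$* if, on $Z_B$, the coordinate $z_i$ is a linear function of $M_B(z)$ and is not identically zero. At level $j_0$, every erased site is active, and $\bar d_{j_0}=J_{j_0}/2$.

Suppose the levels below $j\le k$ are fixed, with $0.4J\le\bar d_{j-1}\le0.6J$, where $J=J_{j-1}$. Set $c_j=\lfloor4\bar d_{j-1}-J_j/2\rfloor$. Then $c_j>0$ and $c_j+J_j\le4J$, as required. Changing one erasure changes $\dim W_B$ by at most one, so the bounded differences inequality gives
$$\mathbb P\big(|\dim W_B-4\bar d_{j-1}|>J/40\big)\le2\exp\{-J^2/(800\cdot4^j)\}.\tag{11}$$
Outside this event, $0.45J_j\le\dim W_B-c_j\le0.55J_j$.

Choose $\xi_j$ uniformly at random. Multiplication by $\xi_j$ sends a fixed nonzero vector to a uniform nonzero vector. Composition with it does the same for nonzero linear functionals. Union bounds then give the following three statements.

1. The check and the message are jointly injective on $W_B$, except with probability at most $2^{\dim W_B-c_j-J_j}$.
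2. The check maps $W_B$ onto $\mathbb F_2^{c_j}$, except with probability at most $2^{c_j-\dim W_B}$.
3. A given nonzero functional on $W_B$ remains nonzero on the kernel of the check, except with probability at most $2^{c_j+1-\dim W_B}$. Indeed, failure means that it is a linear combination of the check bits.

The first two properties imply $\dim V_B=\dim W_B-c_j$. The first and third imply that a given site active in a child is active in $B$.

Let $\epsilon_j$ be the right side of (11) plus $4\cdot2^{-0.45J_j}$. By averaging, we can fix $\xi_j$ so that the total failure probability, over $\mathcal E$ and a uniform site of $B$, is at most $\epsilon_j$. The exponent in (11) has order $4^{j_0}\log j/\log j_0$. Thus $\sum_{j>j_0}\epsilon_j\le0.005$ when $j_0$ is large. It follows that $0.4J_j\le\bar d_j\le0.6J_j$, which continues the induction.

At the root, put $J=J_k$ and $c_{k+1}=\lceil4\bar d_k+J/10\rceil\le2.5J+1$. The same bounds allow us to fix $\xi_{k+1}$ with two properties:

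- The root check is injective on $W_{\rm root}$ with probability at least $0.995$ over $\mathcal E$.
- The root check is onto when restricted to the $3J$ message coordinates of any three children.

**Comparing the Two Predictors** Choose $i$ uniformly. With probability at least $0.49$, the site $i$ is erased, it is active in $B_k(i)$, and the root check is injective. Conditionally on $i\in\mathcal E$, this probability is at least $0.98$. The conditioning does not change the law of the other erasures, which are the only ones seen by the predictors.

On this event, every codeword supported on $\mathcal E$ has zero messages at level $k$, and hence has $z_i=0$. So $Y_{-i}$ determines $U_i$.

On the other hand, some $z\in Z_{B_k(i)}$ has $z_i=1$. Multiplication by $\xi_j$ is bijective, so by induction every possible message of a cell is attained by a vector satisfying all checks within that cell. The second property of the root therefore extends $z$ to a codeword without changing it on $B_k(i)$. Adding this codeword flips $U_i$ and preserves every revealed bit in $B_k(i)$. So $U_i$ is a fair coin given $Y_{S\setminus\{i\}}$, for every $S\subseteq B_k(i)$.

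Thus $p_i=\mathrm{Unif}[U_i,U_i+2]$, while $p_i^S$ has density $1/4,1/2,1/4$ on the three unit intervals of $[0,3]$. Their squared Hellinger distance is $1-1/\sqrt2>0.29$, and their 90% intervals have lengths $1.8$ and $2.6$. This proves (a).

**Sharpness of the Rate** The field above satisfies $I(Y_B;Y_{B^c})\le C_12^j\sqrt{\log k}$ at every level $1\le j\le k$, for some $C_1\ge1$. Use it with probability $\epsilon=\kappa_*/(4C_1\sqrt{\log k})$. Otherwise, let all responses be independent and uniform on $[1,2]$.

Assumptions 1 and 2 still hold with $K=2$. Revealing which field was used costs at most $\log2$ in information, so $\kappa\le(\log2)/k+\kappa_*/4\le\kappa_*$. Any revealed bit in $B_k(i)\setminus\{i\}$ identifies the coded field for both predictors. The preceding comparison therefore applies with probability at least $0.97\epsilon$, which proves (b).

**Realizing the Code as a Markov Field** Identify the sites with a box in $\mathbb Z^3$ with positive coordinates. Obtain the tree by halving the three coordinate directions cyclically, with two halvings per level. The box is chosen so that a level-$j$ cell has sides of order $2^{2j/3}$.

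Multiplication in $\mathbb F_{2^N}$ has Boolean circuits with $O(N\log^2N)$ gates [8, Chapters 8–9], and the gates may be taken to have bounded degree. We place these circuits in the box so that each site carries a bounded number of gates and wires. The routing idea goes back to Kolmogorov and Barzdin [12].

Let $\mathcal A_j$ be the set of odd multiples of $2^{\lfloor j/10\rfloor}$. Each side of a level-$j$ cell contains a number of order $\sigma_j=2^{2j/3-j/10}$ of coordinates from $\mathcal A_j$, and likewise from $\mathcal A_{j-1}$. The circuit of the cell has $O(2^jj^3)=O(\sigma_j^2)$ gates. Place them inside the cell, on vertical lines whose two horizontal coordinates lie in $\mathcal A_j$, with boundedly many on each line. At level $j_0$, the gates are copies of the data bits, and they can be wired arbitrarily within the cell, which has bounded size.

At a higher level, a wire joins a gate of the cell or of a child, at horizontal position $(x,y)$, to a gate at $(x',y')$. Route it vertically to a height in $\mathcal A_j$, then to $(x',y)$, then to $(x',y')$, and then vertically to its gate.

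To choose the heights, regard the wire as an edge joining row $y$ to column $x'$ in a bipartite multigraph. This graph has maximum degree $O(\sigma_j)$, so it has a proper edge coloring with $O(\sigma_j)$ colors. Assign boundedly many colors to each available height. Each site then carries boundedly many wires of level $j$. Every site on such a wire has a coordinate in $\mathcal A_j\cup\mathcal A_{j-1}$, and an integer belongs to at most ten of the sets $\mathcal A_j$. So each site is used by boundedly many levels.

Let the state at a site record its data bit and the values of its gates and wires. The number of states is bounded by an absolute constant $K_0$. Require that adjacent sites agree along wires, that gates compute their outputs, and that check bits vanish. The valid configurations correspond bijectively to codewords. Their uniform law is a product of factors on sites and edges, and hence is a nearest neighbor Markov field.

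Given $r$, take $k$ so large that $N_r(i)\subseteq B_k(i)$ for at least 99% of the sites. The comparison of the two predictors then holds with $S=N_r(i)$ with probability at least $0.97$. This proves (c) for $d=3$. For $d>3$, take independent copies along the remaining coordinates. ∎
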